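# Learning Polynomial Exponential Families from Mislabeled Samples When the Mislabeling Matrix Is Singular

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under random mislabeling, stochastic approximation estimates converge to mixtures of the true class values. A linear correction undoes this only if the mislabeling matrix is invertible. The singular case is treated here for $m$ classes whose densities on $\mathbb R^N$ are exponentials of polynomials of degree at most $d$. Coefficients and tail scales are assumed polynomially bounded. Priors and distances between parameter vectors are assumed at least inverse polynomial. Suppose that the matrix is known, that its columns are separated in the same sense, and that at most $c$ of its singular values are small. The true parameters and a nearly Bayes classifier can then be learned in polynomial time, with an exponent that depends only on $c$ and $d$. If the matrix is unknown, the parameters can still be learned up to a permutation, with an exponent that depends on $m$ and $d$. In particular, mixtures of any fixed number of such densities are learnable in polynomial time, although their likelihood is NP-hard to evaluate in general. The exponents must grow with $c$ and $m$, respectively.**

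## I. INTRODUCTION

A teacher who labels training samples may confuse the classes in a way that no linear operation can reverse. This happens, for instance, when the samples of one class are labeled half the time as those of a second class would be, and half the time as those of a third. The matrix of labeling probabilities is then singular. The question studied here is whether the true class parameters can still be learned at reasonable cost.

Pathak-Pal and Pal [1] showed that, under the error model of Chittineni [2], stochastic approximation converges to convex combinations of the true parameters. They considered two remedies. The first, rejection of doubtful samples, again leads to nontrue limits [1], [3]. The second is multiplication by a generalized inverse of the mixing matrix, which they took to be rank deficient. The identity required of that inverse, (10) in [1], cannot hold for a singular square matrix, and the Moore–Penrose inverse returns only a projection of the true values. Invertibility is also required by the later corrections of Natarajan *et al.* [4] and van Rooyen and Williamson [5], and by the decontamination method of Katz-Samuels *et al.* [6].

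The singular case is difficult because it includes unlabeled mixtures, for which the matrix has rank one. Kalai, Moitra, and Valiant [7], [8] and Belkin and Sinha [9] proved that mixtures of a fixed number of normal densities can be learned in polynomial time. Their methods use the fact that the moments are explicit polynomials in the parameters.

That fact is lost for densities proportional to $e^{f(x)}$, with $f$ a polynomial of degree greater than two. These are the maximum entropy densities for given moments, and they include continuous Markov random fields with polynomial potentials. Pabbaraju *et al.* [10] showed that their likelihood is NP-hard to evaluate, but that a *single* such density can be learned in polynomial time by the score matching method of Hyvärinen [11]. To my knowledge, no corresponding guarantee was available for general mixtures of even two of them.

In this correspondence the recursion of [1] is applied to monomials in the features, and the generalized inverse is replaced by a nonlinear decoding step. Under the polynomial bounds stated in Sections II and III, the following is proved.

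1) If the mislabeling matrix is known, has separated columns, and has at most $c$ small singular values, the true parameters are learned in polynomial time. The exponent does not depend on the number of classes.

2) If the matrix is unknown, the same holds up to a permutation for any fixed number of classes. This extends the polynomial learnability of mixtures from degree two to every degree.

3) The priors and a nearly Bayes classifier can also be learned in polynomial time. For an unknown matrix, each class must receive its own label more often than any other, by an inverse polynomial margin.

The classes may overlap heavily. No log-concavity or mixing condition is needed, and no normalizing constant is computed.

The decoder finds the differential operators that annihilate a mixture and then solves the resulting equations along lines. Several ingredients have precedents. Batenkov [12] and Bréhard *et al.* [13] reconstruct differential equations from exact moments. Liu and Moitra [14] isolate one normal component by applying differential operators to a generating function. García-Marco *et al.* [15] decompose sums of powers by means of Wronskians and differential equations. The test used in decoding is modeled on the subspace method of Schmidt [16]. The new step is a quantitative one: an operator that nearly annihilates a *signed* mixture, as judged by moments of bounded degree, nearly annihilates each component of nonnegligible weight. The loss is only polynomial in the dimension.

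## II. STATEMENT OF THE PROBLEM

Consider classes $C_1,\dots,C_m$, $m\ge2$, with unknown priors $\pi_j$ and densities $p_j$ on $\mathbb R^N$. Expectation under $p_j$ is written $E_j$. For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients. The Euclidean norm of a vector, including a vector of coefficients, is written $|\cdot|$.

Let $d\ge2$ and $\Lambda\ge\max(N,m)$ be given, and assume that

- A1) $p_j=e^{f_j}/Z_j$, where $f_j$ is a polynomial of degree at most $d$, $f_j(0)=0$, and $\|f_j\|\le\Lambda$;
- A2) every feature $X^{(i)}$ satisfies $E_j\exp(|X^{(i)}|/\Lambda)\le2$;
- A3) $\pi_j\ge1/\Lambda$, and $\|f_i-f_j\|\ge1/\Lambda$ for $i\ne j$.

The parameters to be learned are the coefficients of the $f_j$. As an example, let $d$ be even and let $f_j$ equal $-\sum_i x_i^d$ plus any polynomial of lower degree and norm at most $B$. Then A1) and A2) hold with $\Lambda$ polynomial in $N$ and $B$. The number $\Lambda$ will also control the failure probability, and it may be enlarged at will.

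The training samples $(X_t,\hat w_t)$ are independent and identically distributed, $\hat w_t$ being the given label. For an integer $k$ chosen below, let $F(X,\hat w)$ be the vector of the statistics
$$\mathbf 1(\hat w=i)\,X^\beta ,\qquad 1\le i\le m,\quad \deg X^\beta\le7k^3d .$$
The learning algorithm is
$$\xi_t=\xi_{t-1}-\frac1t\bigl(\xi_{t-1}-F(X_t,\hat w_t)\bigr),\qquad \xi_0=0, \tag{1}$$
followed by the decoding of $\xi_t$ described in Section IV. Time is counted in real arithmetic, with standard matrix computations and normal random numbers allowed.

*Conventions:* The letter $P$ denotes a number bounded by a fixed polynomial in $k$ and $d$. It may change between occurrences. We write $a\lesssim b$ for $a\le\Lambda^Pb$. All polynomials below have degree at most $P$, and hence $\lesssim1$ coefficients. We use freely that
$$\|q\tilde q\|\le\|q\|\,\|\tilde q\|,\qquad |q|\le\|q\|\lesssim|q|,\qquad E_jq^2\lesssim\|q\|^2 .$$
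Also $|q(x)|\lesssim\|q\|$ if $\|x\|_\infty\lesssim1$. If a hypothesis involves $\lesssim$, the exponent in the conclusion depends polynomially on the exponent in the hypothesis. The lemmas are nested only to a bounded depth.

By A2), all moments are finite. Thus integration by parts against $p_j$ produces no boundary terms for smooth functions whose derivatives of every order grow at most polynomially. By Chebyshev's inequality, with probability at least $1-1/(2\Lambda)$,
$$|\xi_t-EF|\lesssim t^{-1/2}. \tag{2}$$

## III. A MODEL FOR LABELING ERRORS

Let $w$ be the true label, and put $\alpha_{ij}=\Pr(\hat w=i\mid w=j)$ and $A=((\alpha_{ij}))$. As in [1] and [2], assume that

- A4) $X$ and $\hat w$ are independent given $w$.

Two situations will be considered.

- A5) $A$ is known, at most $c$ of its singular values are below $1/\Lambda$, and any two of its columns differ by at least $1/\Lambda$ in some entry.
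- A6) $A$ is unknown, and $\alpha_{jj}\ge\alpha_{ij}+1/\Lambda$ for all $i\ne j$.

Distinct columns are necessary in A5). If two columns agree, exchanging the two classes together with their priors leaves the law of the data unchanged. Assumption A6) serves only to give the classes their correct names.

For $\gamma\in\mathbb R^m$ and $u=A'\gamma$, assumption A4) gives
$$E\bigl[\gamma_{\hat w}\,\varphi(X)\bigr]=\int\varphi\sum_l u_l\pi_lp_l . \tag{3}$$
Thus (1) estimates the moments of a signed mixture with weights $u_l\pi_l$. When $A$ is singular, $u$ cannot always be made a coordinate vector, but it can be made sparse.

*Lemma 1:* Assume A5). For each $i\ne j$ one can compute $\gamma$ with $|\gamma|\le4\Lambda^3$ such that $u=A'\gamma$ has $u_j=1$, $u_i=0$, and at most $c+1$ nonzero entries.

*Proof:* Choose a label $r$ with $|\alpha_{rj}-\alpha_{ri}|\ge1/\Lambda$. Let $e_r$ be the $r$th coordinate vector and $\mathbf 1$ the vector of ones, and put
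$$\gamma^0=\frac{e_r-\alpha_{ri}\mathbf 1}{\alpha_{rj}-\alpha_{ri}},\qquad u^0=A'\gamma^0 .$$
Then $u^0_j=1$, $u^0_i=0$, $\|u^0\|_1\le\Lambda^2$, and $|\gamma^0|\le\Lambda^2$.

Take the span of the right singular vectors of $A$ with singular value at least $1/\Lambda$. Let $\mathcal R$ consist of the vectors in this span that vanish at $i$ and $j$. Then $\dim\mathcal R\ge m-c-2$.

Start from $u=u^0$. If some nonzero $z\in\mathcal R$ vanishes wherever $u$ does, move along $z$ or $-z$, without increasing $\|u\|_1$, until another entry becomes zero. When this is no longer possible, $u$ has at least $\dim\mathcal R$ zeros besides $u_i$. Hence it has at most $c+1$ nonzero entries.

Finally put $\gamma=\gamma^0+(A^+)'(u-u^0)$, where $A^+$ is the Moore–Penrose inverse. Since $u-u^0\in\mathcal R$, we have $A'\gamma=u$ and $|\gamma-\gamma^0|\le\Lambda|u-u^0|\le2\Lambda^3$. ∎

## IV. CONVERGENCE OF THE LEARNING ALGORITHM

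The following inequality is due to Carbery and Wright [17]. Here and below, $G$ is a standard normal vector.

*Lemma 2:* There is an absolute constant $C$ such that, for every nonzero polynomial $q$ of degree at most $n$, $n\ge1$, and every $z>0$,
$$\Pr\bigl(|q(G)|\le z\,(Eq(G)^2)^{1/2}\bigr)\le Cn\,z^{1/n}.$$

The next lemma supplies what is needed for the class densities.

*Lemma 3:* Let $X$ have a density $p\propto e^f$ satisfying A1) and A2). For a nonzero polynomial $q$ of degree at most $n\le P$, and for $z>0$,

- a) $\|q\|^2\lesssim Eq(X)^2$;
- b) $\Pr(|q(G)|\le z\|q\|)\lesssim z^{1/n}$;
- c) $\Pr(|q(X)|\le z\|q\|)\lesssim z^{1/(2n)}$.

*Proof:* For a partial derivative $D^\beta$ of order at most $n$, the ratio $D^\beta p/p$ is a polynomial of norm $\lesssim1$. Integration by parts gives
$$|E\,D^\beta q|=|E[q\,D^\beta p/p]|\lesssim(Eq^2)^{1/2}.$$
By Taylor's formula, the polynomial $(Uq)(y)=Eq(X+y)$ therefore has norm $\lesssim(Eq^2)^{1/2}$. The linear map $U$ has norm $\lesssim1$, and $I-U$ lowers degrees. Thus $U^{-1}=\sum_{i=0}^n(I-U)^i$ has norm $\lesssim1$, which proves a).

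The standard normal density satisfies A1) and A2), so b) follows from a) and Lemma 2.

For c) we may take $z\le1$. We have
$$\int|p(x-y)-p(x)|\,dx\le|y|\,E|\nabla f(X)| .$$
So, for $0<\kappa\le1$ and $G$ independent of $X$, the laws of $X$ and $X+\kappa G$ are at total variation distance $\lesssim\kappa$. For fixed $x$, inverting the substitution shows that $y\mapsto q(x+\kappa y)$ has norm at least $\|q\|\,(\kappa/(1+\|x\|_\infty))^n$. Applying b) conditionally on $X$ gives
$$\Pr(|q(X)|\le z\|q\|)\lesssim\kappa+\kappa^{-1}z^{1/n}E(1+\|X\|_\infty).$$
Take $\kappa=z^{1/(2n)}$. ∎

### A Lower Bound for Wronskians

Fix a vector $v$ with $\|v\|_\infty\lesssim1$, and let $\partial=v\cdot\nabla$. Write $\mathrm{Wr}$ for the Wronskian determinant with respect to $\partial$. Two polynomials $h,\tilde h$ of degree at most $d$ are called *separated* if $\|\partial(h-\tilde h)\|\gtrsim1$.

*Lemma 4:* If $h$ and $\tilde h$ are separated and $\theta=\partial(\tilde h-h)$, then for all polynomials $q,\tilde q$ of degree at most $n\le P$,
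$$\|q\,\partial\tilde q-\tilde q\,\partial q+q\tilde q\,\theta\|\gtrsim\|q\|\,\|\tilde q\| .$$

*Proof:* We may assume that $q,\tilde q\ne0$ and $n\ge1$. By Lemma 3b), there is a point $x_0$ with $\|x_0\|_\infty\le\Lambda^2$ such that
$$|q(x_0)|\gtrsim\|q\|,\qquad|\tilde q(x_0)|\gtrsim\|\tilde q\|,\qquad|\theta(x_0)|\gtrsim1 .$$
On the line $x_0+sv$, these three polynomials have at most $\nu=2n+d$ complex roots in all. Put
$$r=4n(2\nu+1)^d/|\theta(x_0)|\lesssim1 .$$
One of the $\nu+1$ points $s=0,2r,\dots,2\nu r$ is at distance at least $r$ from every root. For this $s$, every root $\zeta$ satisfies $|\zeta|\le(2\nu+1)|s-\zeta|$. In passing from $x_0$ to $x_1=x_0+sv$, each of the three polynomials therefore loses at most a factor $2\nu+1$ per degree in absolute value.

Moreover, at $x_1$,
$$\Bigl|\frac{\partial\tilde q}{\tilde q}-\frac{\partial q}{q}\Bigr|\le\frac{2n}{r}\le\frac{|\theta(x_1)|}2 .$$
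The polynomial in the statement thus has absolute value at least $\frac12|(q\tilde q\theta)(x_1)|\gtrsim\|q\|\|\tilde q\|$ at $x_1$. Since $\|x_1\|_\infty\lesssim1$, the lemma follows. ∎

*Lemma 5:* Let $h_1,\dots,h_n$, $n\le k+1$, be polynomials of degree at most $d$, and let $q_1,\dots,q_n$ be nonzero polynomials of degree at most $P$. For an ordered set $I$ of indices, define the polynomial
$$W_I=e^{-\sum_{i\in I}h_i}\;\mathrm{Wr}\bigl(q_ie^{h_i}:i\in I\bigr),\qquad W_\emptyset=1 .$$

- a) If all pairs of the $h_i$ are separated, then $\|W_{1\cdots n}\|\gtrsim\prod_i\|q_i\|$.
- b) If $n\ge2$, all $q_i=1$, and all pairs except possibly $(h_1,h_n)$ are separated, then $\|W_{1\cdots n}\|\gtrsim\|\partial(h_n-h_1)\|$.

*Proof:* For a list $Y$ of smooth functions and two further functions $y,\tilde y$, the classical identity of Jacobi and Sylvester states that
$$\mathrm{Wr}(Y)\,\mathrm{Wr}(Y,y,\tilde y)=\mathrm{Wr}\bigl(\mathrm{Wr}(Y,y),\mathrm{Wr}(Y,\tilde y)\bigr).$$
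For distinct $a,b\notin I$ it becomes
$$W_IW_{Iab}=W_{Ia}\,\partial W_{Ib}-W_{Ib}\,\partial W_{Ia}+W_{Ia}W_{Ib}\,\partial(h_b-h_a).$$
If $h_a$ and $h_b$ are separated, Lemma 4 gives $\|W_I\|\|W_{Iab}\|\gtrsim\|W_{Ia}\|\|W_{Ib}\|$. By induction, $W_I\ne0$ whenever all pairs within $I$ are separated. When the denominators are nonzero,
$$\frac{\|W_{Iab}\|}{\|W_{Ia}\|}\gtrsim\frac{\|W_{Ib}\|}{\|W_I\|}. \tag{4}$$

In case a), using (4) $b-1$ times gives $\|W_{1\cdots b}\|/\|W_{1\cdots b-1}\|\gtrsim\|q_b\|$. Now multiply over $b$. In all, (4) is used at most $n^2$ times, always with the same exponent.

In case b), use (4) with $b=n$ and $a=n-1,\dots,2$. This gives
$$\frac{\|W_{1\cdots n}\|}{\|W_{1\cdots n-1}\|}\gtrsim\frac{\|W_{1n}\|}{\|W_1\|}=\|\partial(h_n-h_1)\| .$$
The denominator on the left is $\gtrsim1$ by a). ∎

### Isolating One Class

Call $v$ *admissible* if $\|v\|_\infty\lesssim1$ and $|f_i(v)-f_j(v)|\gtrsim1$ for all $i\ne j$. Since
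$$f_i(v)-f_j(v)=\int_0^1\partial(f_i-f_j)(sv)\,ds,$$
the $f_j$ are then pairwise separated.

For an operator $L=\sum_nc_n(x)\partial^n$ with polynomial coefficients, let $|L|$ be the Euclidean norm of all its coefficients, and put
$$L^*\varphi=\sum_n(-\partial)^n(c_n\varphi),\qquad L[f]=e^{-f}L e^{f}.$$
If $f$ is a polynomial, so is $L[f]$.

*Lemma 6:* Let $v$ be admissible, let $S$ be a set of at most $k$ classes, and let $j\in S$. For $l\in S$, let $q_l$ be a polynomial of degree at most $2k^2d$ with $\|q_l\|=1$. There are an operator $M$ of order less than $k$ and a polynomial $R$ such that
$$|M|\lesssim1,\qquad 1\lesssim\|R\|\lesssim1,$$
and
$$\int(M^*\chi)\,q_l\,p_l=\begin{cases}E_j[\chi R],&l=j,\\0,&l\in S\setminus\{j\},\end{cases} \tag{5}$$
for every smooth $\chi$ with derivatives of polynomial growth. The polynomial $R$ and the coefficients of $M$ have degree at most $3k^3d$.

*Proof:* Put
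$$My=e^{-\sum_{l\in S\setminus\{j\}}f_l}\;\mathrm{Wr}\bigl((q_le^{f_l})_{l\in S\setminus\{j\}},\,y\bigr),\qquad R=e^{-f_j}M(q_je^{f_j}).$$
Then $M(q_lp_l)=0$ for $l\ne j$, and $M(q_jp_j)=Rp_j$. Integration by parts gives (5).

Each entry $e^{-f_l}\partial^i(q_le^{f_l})$, $i<k$, has degree at most $2k^2d+id$ and norm $\lesssim1$. Expanding the determinant gives the bounds on degrees and the upper bounds on norms. The lower bound on $\|R\|$ is Lemma 5a). ∎

### Decoding Along a Line

Fix an admissible $v$ and a signed mixture $p=\sum_{l\in S}\omega_lp_l$, where $S$ has at most $k$ elements. Let $\mathcal O$ be the space of operators $\sum_{n=0}^kc_n(x)\partial^n$ with $\deg c_n\le k^2d$.

Define a matrix $H$ acting on $\mathcal O$, with one row for each monomial $\varphi$ of degree at most $6k^3d$, by
$$(HL)_\varphi=\int(L^*\varphi)\,p=\sum_{l\in S}\omega_l\int\varphi\,L[f_l]\,p_l . \tag{6}$$
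The entries of $H$ are known linear combinations, with coefficients $\lesssim1$, of the moments of $p$ of degree at most $7k^3d$. Given an estimate $\hat H$ and a number $\eta>0$, form the regularized inverse
$$K=\bigl(I+\eta^{-2}\hat H'\hat H\bigr)^{-1}.$$

A *candidate* is a polynomial $g(s)$ in one variable with $\deg g\le d$, $g(0)=0$, and $\|g\|\lesssim1$. The restrictions $g_l(s)=f_l(sv)$ are candidates. For a candidate $g$, define a linear map $J_g$ from $\mathcal O$ to polynomials in $s$, and a test value $T(g)$, by
$$J_gL=e^{-g(s)}\sum_nc_n(sv)\frac{d^n}{ds^n}e^{g(s)},\qquad T(g)=\bigl(\operatorname{tr}J_gKJ_g'\bigr)^{1/2}.$$
Thus $T(g)$ is the Frobenius norm of $J_gK^{1/2}$. It can be computed in time $\lesssim1$.

*Lemma 7:* Suppose that $\hat H-H$ has operator norm at most $\eta$. For every candidate $g$, and every $j\in S$ with $|\omega_j|\ge1/\Lambda$,
$$\min_{l\in S}\|g-g_l\|\;\lesssim\;T(g)\;\lesssim\;\|g-g_j\|+\eta . \tag{7}$$

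*Proof:* We first show that
$$\|L[f_j]\|\lesssim|HL|\qquad\text{for all }L\in\mathcal O. \tag{8}$$
We may assume that $L[f_j]\ne0$. Discard the indices $l$ with $L[f_l]=0$, and apply Lemma 6 to $q_l=L[f_l]/\|L[f_l]\|$. These polynomials have degree at most $2k^2d$. The polynomial $\varphi=M^*R$ has degree at most $6k^3d$ and norm $\lesssim1$. By (5) and (6), the inner product of its coefficient vector with $HL$ equals
$$\omega_j\,\|L[f_j]\|\,E_jR^2 .$$
Lemma 3a) gives $E_jR^2\gtrsim1$, and (8) follows.

For the upper bound in (7), let $L$ be a column of $K^{1/2}$. Then $|L|^2+\eta^{-2}|\hat HL|^2=1$, so $|HL|\le2\eta$. The polynomial $J_{g_j}L$ is the restriction of $L[f_j]$ to the line $sv$, so (8) gives $|J_{g_j}L|\lesssim\eta$. There are $\lesssim1$ columns, and hence $T(g_j)\lesssim\eta$. The entries of $J_g$ are polynomials in the coefficients of $g$, and $J_g-J_{g_j}$ has Frobenius norm $\lesssim\|g-g_j\|$. Since $K^{1/2}$ is a contraction, the upper bound follows.

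For the lower bound, consider the operator
$$L_0y=e^{-\sum_{l\in S}f_l}\;\mathrm{Wr}\bigl((e^{f_l})_{l\in S},\,y\bigr).$$
Its coefficients have degree at most $(d-1)k(k+1)/2$, so $L_0\in\mathcal O$. Also $|L_0|\lesssim1$. Since $L_0$ annihilates every $p_l$ with $l\in S$, we have $HL_0=0$. Therefore $|K^{-1/2}L_0|^2\le2|L_0|^2$, and
$$|J_gL_0|\le T(g)\,|K^{-1/2}L_0|\lesssim T(g).$$

On the other hand,
$$J_gL_0=e^{-g-\sum_{l\in S}g_l}\;\mathrm{Wr}\bigl((e^{g_l})_{l\in S},\,e^g\bigr),$$
where the Wronskian is now taken in $s$. Order $S$ so that $g_1$ is nearest to $g$. Admissibility gives $\|g_i-g_l\|\gtrsim1$ for $i\ne l$, and hence $\|g-g_l\|\gtrsim1$ for $l\ne1$. Differentiation does not decrease the norm of a polynomial in $s$ that vanishes at zero. So Lemma 5b), applied in one variable, yields $\|J_gL_0\|\gtrsim\|g-g_1\|$. ∎

### The Main Results

*Proposition 1:* Assume A1)–A5), and put $k=c+1$. For every $\varepsilon\in(0,1)$, after $t=\Lambda^P\varepsilon^{-2}$ steps of (1), one can compute polynomials $\hat f_j$ such that
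$$\|\hat f_j-f_j\|\le\varepsilon,\qquad j=1,\dots,m,$$
with probability at least $1-1/\Lambda$. The total time is at most $\Lambda^P\varepsilon^{-d}$. The exponents are bounded by a polynomial in $c$ and $d$ alone.

*Proof:* Draw a standard normal vector $v_0$. By Lemma 3b) and a union bound, there is a number $\Delta=\Lambda^{-P}$ such that, with probability at least $1-1/(2\Lambda)$,
$$\|v_0\|_\infty\le\Lambda^2,\qquad|f_i(v_0)-f_j(v_0)|\ge2\Delta\quad(i\ne j). \tag{9}$$
Assume (9), and let
$$\mathcal V=\Bigl\{v_0+\kappa\beta:\ \beta\in\mathbb Z_{\ge0}^N,\ \textstyle\sum_i\beta_i\le d\Bigr\}.$$
Here $\kappa=\Lambda^{-P}$ is so small that $|f_j(v)-f_j(v_0)|\le\Delta/4$ on $\mathcal V$ for all $j$. The set $\mathcal V$ has $\lesssim1$ elements, all admissible.

By Newton's forward difference formula, a polynomial of degree at most $d$ is determined by its values on $\mathcal V$, through a linear map of norm $\lesssim1$. It is therefore enough to estimate the numbers $f_j(v)=g_j(1)$ for $v\in\mathcal V$.

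Take $\eta=\varepsilon\Lambda^{-P}$ with a sufficiently large exponent. For each $v\in\mathcal V$ and each pair $i\ne j$, Lemma 1 and (3) provide a signed mixture of at most $k$ classes. In it, $C_j$ has weight $\pi_j$ and $C_i$ is absent. Compute its matrix $\hat H$ from $\xi_t$, and call the resulting test $T_{ji}$. By (2), for $t=\Lambda^P\eta^{-2}$, all these matrices satisfy the hypothesis of Lemma 7 with probability at least $1-1/(2\Lambda)$.

Let $\mathcal G$ be the set of candidates whose coefficients are multiples of $\eta$ and lie in a box large enough to contain those of every $g_l$. It has $\lesssim\eta^{-d}$ elements. For given $j$ and $v$, choose $\hat g\in\mathcal G$ to minimize $\max_{i\ne j}T_{ji}(g)$.

The upper bound in (7) shows that the minimum is $\lesssim\eta$. The lower bound then gives, for every $i\ne j$, an index $l(i)\ne i$ with $\|\hat g-g_{l(i)}\|\lesssim\eta$. The $g_l$ are at least $\Delta$ apart, so for our choice of $\eta$ all the $l(i)$ coincide. Their common value differs from every $i\ne j$, and so equals $j$. Thus $|\hat g(1)-f_j(v)|\lesssim\eta$, and interpolation completes the proof. ∎

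*Proposition 2:* Assume only A1)–A3), and put $k=m$. The conclusion of Proposition 1 holds up to a permutation of the classes, with exponents bounded by a polynomial in $m$ and $d$. The labels may be arbitrary or absent.

*Proof:* Choose $\mathcal V$, $\eta$, $t$, and $\mathcal G$ as before, and use the single mixture $p=\sum_l\pi_lp_l$. For each $v$, accept those $g\in\mathcal G$ with $T(g)\le\Lambda^P\eta$. By the upper bound in (7), this threshold can be set so that the grid point nearest to each $g_j$ is accepted. By the lower bound, every accepted $g$ satisfies $|g(1)-f_l(v)|\lesssim\eta$ for some $l$. Take $\eta$ so small that this error is below $\Delta/8$.

Sort the accepted values $g(1)$, and cut the list at the gaps longer than $\Delta/2$. This gives $m$ groups, one for each $f_l(v)$. The order of the numbers $f_l(v)$ is the same for every $v\in\mathcal V$, so groups in the same position belong to the same class. Take one value from each group and interpolate. ∎

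The Bayes rule also involves the priors and the constants $Z_j$. The next result obtains it without evaluating the $Z_j$.

*Proposition 3:* Assume A1)–A4), together with either A5) and $k=c+1$, or A6) and $k=m$. With $\Lambda^P$ samples and time, and with probability at least $1-2/\Lambda$, one can obtain

- a) every $f_j$ and $\pi_j$, and under A6) every $\alpha_{ij}$, within $1/\Lambda$ and with the correct class names;
- b) a classifier whose probability of error for the true label exceeds the Bayes error by at most $1/\Lambda$.

*Proof:* Fix an accuracy $\delta=\Lambda^{-P}$, small enough for all the uses below. First run Proposition 1 or 2 with an accuracy $\varepsilon\gtrsim1$ that is much smaller still. The later steps use fresh samples.

Fix $j$. Under A5), take $\gamma$ from Lemma 1 for any $i\ne j$, and let $S$ be the support of $A'\gamma$. Under A6), take $\gamma=\mathbf 1$, and let $S$ contain all classes. Apply Lemma 6 with $v=v_0$ and all $q_l=1$. For $0<\tau<1$ put
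$$\psi_j=M^*\Bigl(\frac R{R^2+\tau^2}\Bigr),\qquad\lambda_j=E_j\frac{R^2}{R^2+\tau^2}.$$
By (3) and (5),
$$E[\gamma_{\hat w}\psi_j(X)]=\pi_j\lambda_j .$$
Under A6) we also have $E[\mathbf 1(\hat w=i)\psi_j(X)]=\alpha_{ij}\pi_j\lambda_j$. Lemma 3c), with $n=3k^3d$, gives
$$0\le1-\lambda_j\le\tau+\Pr\bigl(|R(X)|\le\sqrt\tau\mid w=j\bigr)\lesssim\tau^{1/(4n)} .$$
So some $\tau\gtrsim1$ makes $1-\lambda_j\le\delta/3$.

The function $\psi_j$ is a ratio with denominator $(R^2+\tau^2)^k\ge\tau^{2k}$. Its numerator and $R$ are polynomials, jointly in $x$ and the coefficients of the $f_l$, of degree at most $P$ and norm $\lesssim1$. The function $\hat\psi_j$ built from the $\hat f_l$ therefore satisfies
$$E|\hat\psi_j-\psi_j|\lesssim\varepsilon,\qquad E\hat\psi_j^2\lesssim1 .$$
Averages over $\lesssim1$ samples now give every $\pi_j$, and under A6) every $\alpha_{ij}\pi_j$, within $\delta$. They fail with probability at most $1/(2\Lambda)$. Under A6), name each recovered class by the label $i$ that maximizes the estimate of $\alpha_{ij}\pi_j$. The true maximum leads by at least $\Lambda^{-2}$, so the names are correct. This proves a).

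For b), we fit intercepts by a logistic criterion, as in Geyer [18]. Put
$$\rho_j(x;f,b)=\frac{e^{f_j(x)+b_j}}{\sum_le^{f_l(x)+b_l}},\qquad\Phi(b)=E\log\sum_le^{f_l(X)+b_l}-\sum_l\pi_lb_l .$$
The true posterior probabilities are $\rho(x;f,b^*)$, where $b^*_j=\log(\pi_j/Z_j)$. Since $E\rho_j(X;f,b^*)=\pi_j$,
$$\Phi(b)-\Phi(b^*)=E\,\mathrm{KL}\bigl(\rho(X;f,b^*)\,\big\|\,\rho(X;f,b)\bigr). \tag{10}$$

Integration over the unit cube gives $Z_j\ge e^{-\Lambda}$. Also, $\log Z_j$ equals $E_jf_j$ plus the entropy of $p_j$, and that entropy is at most the entropy of a normal law with the same covariance. Hence $b^*$ lies in a known cube $[-B,B]^m$ with $B\lesssim1$.

Let $\hat\Phi$ be defined as $\Phi$ is, with $\hat f$ and $\hat\pi$ in place of $f$ and $\pi$. It is convex, and $|\hat\Phi-\Phi|\lesssim\delta$ on the cube. Starting from zero, run $n'$ steps of
$$b\leftarrow\operatorname{Proj}_{[-B,B]^m}\Bigl[b-\frac1{\sqrt{n'}}\bigl(\rho(X;\hat f,b)-\hat\pi\bigr)\Bigr].$$
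The vector $\rho-\hat\pi$ is an unbiased gradient of $\hat\Phi$, of norm at most 3. Summing the usual one-step inequality for the squared distance to a minimizer shows that the average iterate $\bar b$ satisfies
$$E\hat\Phi(\bar b)-\min_{[-B,B]^m}\hat\Phi\le\frac{mB^2+9}{2\sqrt{n'}} .$$

By Markov's inequality, $n'\lesssim1$ steps make (10) at most $\Lambda^{-2}/8$ at $\bar b$, except with probability $1/(2\Lambda)$. Pinsker's inequality and the Lipschitz continuity of $\rho$ in the values $f_l(x)$ then give
$$E\sum_j\bigl|\rho_j(X;\hat f,\bar b)-\rho_j(X;f,b^*)\bigr|\le1/\Lambda .$$
This quantity bounds the excess error of the rule that maximizes $\hat f_j(x)+\bar b_j$. ∎

### Implications of the Propositions

1) *The decoded estimates converge almost surely to the true values.* Keep one draw of $v_0$, and decode $\xi_t$ with $\Lambda=\log t$. For a fixed problem, the assumptions and (9) almost surely hold for all large $t$. By the law of the iterated logarithm, $|\xi_t-EF|\le t^{-1/2}\log t$ eventually. The proofs of Propositions 1 and 2 then give an error $O(t^{-1/2}(\log t)^P)$, up to a permutation in the second case.

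2) *For a known matrix, distinct columns take the place of invertibility.* For distinct classes in the present family, with unknown positive priors, this condition is necessary and sufficient for convergence to the true values. Even a matrix of rank two can satisfy it.

3) *Ill-conditioned matrices need not be inverted.* Singular values that are positive but very small may simply be counted in $c$.

4) *Unlabeled mixtures are covered.* Proposition 2 gives the components, and the estimate of $\pi_j$ with $\gamma=\mathbf 1$ uses no labels. Under A1)–A3), the components and weights are therefore learned in polynomial time for all fixed $m$ and $d$.

## V. DISCUSSION

The exponent depends on $c$ when the matrix is known, and on $m$ when it is not. Both dependences are unavoidable, even for one normal feature and unlimited computing time.

*Result 1:* For every $c\ge1$ there is a known matrix of corank $c$ for which, under A1)–A5), accuracy $1/(3\Lambda)$ with probability $2/3$ requires $\Omega(\Lambda^{4c+2})$ samples as $\Lambda\to\infty$.

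*Result 2:* For every $m\ge2$ there is $\delta_m>0$ such that, under A1)–A4) and A6), accuracy $\delta_m/\Lambda$ with probability $2/3$ requires $\Omega(\Lambda^{2m})$ samples. This holds even if the unknown matrix is nonsingular.

*Proof:* We use moment matching, as in Wu and Yang [19]. Take normal classes of unit variance with means $z_j/\Lambda$, and put $a_{ij}=\alpha_{ij}\pi_j$. The joint density of $(X,\hat w=i)$, relative to the standard normal density, is
$$\sum_ja_{ij}\exp\Bigl(\frac{z_jx}\Lambda-\frac{z_j^2}{2\Lambda^2}\Bigr).$$
Suppose that two fixed configurations with positive $a_{ij}$ have the same sums $\sum_ja_{ij}z_j^l$ for all $i$ and all $l<n$. For large $\Lambda$, Taylor's formula bounds the difference of their relative densities by $C\Lambda^{-n}(1+|x|)^ne^{|x|}$. Each relative density is at least $C^{-1}e^{-|x|}$. Their chi-square divergence is thus $O(\Lambda^{-2n})$, and $\Omega(\Lambda^{2n})$ samples are needed to distinguish them.

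For Result 1, take $m=2c+2$, equal priors, and $z_j=j-(m+1)/2$. Let $\Pi$ be the orthogonal projection on the span of the vectors $(z_j^l)_j$, $l=1,3,\dots,2c-1$. Put
$$A=\Bigl(1-\frac1{2m}\Bigr)\frac{\mathbf 1\mathbf 1'}m+\frac1{2m}(I-\Pi).$$
This is a positive stochastic matrix, and its kernel is the $c$-dimensional range of $\Pi$. Its columns are distinct, because a nonzero polynomial of degree at most $2c-1$ cannot vanish at $2c$ of the $z_j$. The configurations $z$ and $-z$ have equal sums for all $l\le2c$, while every class mean differs by at least $1/\Lambda$ between them.

For Result 2, take equal priors, $z_j=j$, and $A=\frac12I+\frac1{2m}\mathbf 1\mathbf 1'$. Let $V$ and $\tilde V$ have entries $z_j^l$ and $(z_j+3\delta_m)^l$, with rows indexed by $j$ and columns by $l=0,\dots,m-1$. Put $\tilde a=aV\tilde V^{-1}$. The entries of $\tilde a$ sum to one. For small $\delta_m$ they are close to those of $a$, so they define positive priors and a nonsingular matrix satisfying A6). The two configurations have equal sums for all $l<m$, and their means differ by $3\delta_m/\Lambda$. ∎

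The exponents in Section IV have not been optimized, and they are much larger than these lower bounds. The procedure establishes polynomial complexity and is not claimed to be practical. For unlabeled normal mixtures, the guarantee of [8] is stronger in that it needs no bound on the condition numbers of the covariance matrices. Finally, the argument relies on differentiation in the features, so it does not cover discrete families such as Ising models.

## REFERENCES

[1] A. Pathak-Pal and S. K. Pal, "Learning with mislabeled training samples using stochastic approximation," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-17, no. 6, pp. 1072–1077, 1987.

[2] C. B. Chittineni, "Learning with imperfectly labeled patterns," *Pattern Recognition*, vol. 12, 1980.

[3] A. Pal (Pathak) and S. K. Pal, "Effect of wrong samples on the convergence of learning processes. II. A remedy," *Inform. Sci.*, vol. 60, pp. 77–105, 1992.

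[4] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," in *Proc. NIPS*, 2013.

[5] B. van Rooyen and R. C. Williamson, "A theory of learning with corrupted labels," *J. Mach. Learn. Res.*, vol. 18, 2018.

[6] J. Katz-Samuels, G. Blanchard, and C. Scott, "Decontamination of mutual contamination models," *J. Mach. Learn. Res.*, vol. 20, 2019.

[7] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," in *Proc. STOC*, 2010.

[8] A. Moitra and G. Valiant, "Settling the polynomial learnability of mixtures of Gaussians," in *Proc. FOCS*, 2010.

[9] M. Belkin and K. Sinha, "Polynomial learning of distribution families," in *Proc. FOCS*, 2010.

[10] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, and A. Risteski, "Provable benefits of score matching," in *Proc. NeurIPS*, 2023.

[11] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *J. Mach. Learn. Res.*, vol. 6, 2005.

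[12] D. Batenkov, "Moment inversion problem for piecewise D-finite functions," *Inverse Problems*, vol. 25, 2009.

[13] F. Bréhard, M. Joldes, and J.-B. Lasserre, "On moment problems with holonomic functions," in *Proc. ISSAC*, 2019.

[14] A. Liu and A. Moitra, "Settling the robust learnability of mixtures of Gaussians," in *Proc. STOC*, 2021.

[15] I. García-Marco, P. Koiran, and T. Pecatte, "Reconstruction algorithms for sums of affine powers," in *Proc. ISSAC*, 2017.

[16] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propagat.*, vol. 34, 1986.

[17] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.

[18] C. J. Geyer, "Estimating normalizing constants and reweighting mixtures," Tech. Rep. 568, School of Statistics, Univ. of Minnesota, 1994.

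[19] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.
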